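# Decide Before You Estimate: Nearly Tight Competitive Ratios for Blind Smoothed Online Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In **blind smoothed online quadratic optimization**, a player in $\mathbb R^d$ sees the minimizer of a quadratic hitting cost, pays a squared switching cost to move, and then observes one noisy value of the hitting cost. The curvature matrix is fixed but unknown, with $\mu I\preceq A\preceq I$. Against an oblivious environment, we give a randomized algorithm with competitive ratio $O(\min\{T^2,d^{3/2}T^{1/2},d^{5/2}\})$ for **arbitrary minimizers** over $T$ rounds. With one parameter changed, its ratio for square-integrable **martingale minimizers** is $O(\min\{T,d^{2/3}T^{1/3},d^{4/3}\})$. Bounded noise and $\mu$ enter only through an additive term independent of $T$. For large $d$ and polynomially small $\mu$, we prove lower bounds for **all randomized algorithms**, even under exact feedback. They match up to constants when $T\le d^2/\log d$, and up to a factor $O(\sqrt{\log d})$ for every $T$.

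## 1 Introduction

The controller of a data center, a power grid or a robot is usually told its set-point, but seldom how expensive a deviation will be. It must learn this from the costs it pays.

Bhuyan, Mukherjee and Wierman [1] modeled this situation as smoothed online quadratic optimization (SOQO) with an unknown matrix $A$ and **bandit feedback**. Their algorithm, SCaLE, collects $\Theta(d^2)$ measurements, estimates $A$, and only then acts on the feedback. It has sublinear regret when the minimizers form a martingale.

We determine the multiplicative price of not knowing $A$, for both martingale and adversarial minimizers. The table gives competitive ratios against oblivious environments, in the worst case over horizons and over $0\prec A\preceq I$.

| Information or strategy | Arbitrary minimizers | Martingale minimizers |
|---|---|---|
| $A$ known (Lemma A.2) | $\le 2$ | $\le 2$ |
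| One free exact evaluation per round (Remark 4.3) | $O_\epsilon(d^{2+\epsilon})$ | $O_\epsilon(d^{1+\epsilon})$ |
| **Bandit feedback, best algorithm (Theorems 4.1, 4.2)** | $\tilde\Theta(d^{5/2})$ | $\tilde\Theta(d^{4/3})$ |
| First $\Theta(d^2)$ actions ignore feedback (Remark 3.1) | $\Omega(d^4)$ | $\Omega(d^2)$ |

Estimating first is therefore polynomially suboptimal. Having to measure where one acts also has a polynomial price, which no algorithm avoids.

## 2 Motivation and Related Works

The competitive ratio is the standard measure in smoothed online optimization. For fully revealed $\mu$-strongly convex costs, the optimal deterministic ratio is $\Theta(\mu^{-1/2})$ as $\mu\to0$ [4]. For known $A$ and martingale minimizers, the optimal online policy is the algorithm LAI of [3]. The limited-information guarantees of [5, 6] use gradients, and work on bandit control [7] bounds regret against a fixed controller.

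The closest work is [1] and its extended version [2]. They give regret $O(\sqrt T)$ for full-rank $A$, and [2] gives $O(T^{2/3})$ for rank-deficient $A$. Both require martingale minimizers, with constants that depend on the increment covariance. The lower bound in [2] covers a class of interpolation algorithms. Section 3.1 of [1] shows by example that an adversary can force repeated blind guesses, but leaves their cost unquantified. This raises the question:

> *"Within what factor of the optimum can a blind player stay, on every minimizer sequence and at every horizon, including those too short to estimate $A$?"*

Our guarantees are multiplicative and do not imply sublinear regret.

Several ingredients come from elsewhere. Differences of consecutive observations are used as gradient estimates in [8]. A fractional integrator, whose stability margin does not depend on an unknown gain, is Bode's ideal loop [9]. Tracking of quadratics by linear filters is studied in [10]. Lemma A.3 is a leave-one-out argument from smoothed analysis [11]. Wishart matrices give lower bounds for static optimization from gradients [12] and from exact values [13], and a hidden linear map between two blocks of coordinates appears in [14].

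## 3 Model and Preliminaries

Let $x_0=v_0=0$ and $\mu I\preceq A\preceq I$ with $\mu>0$. Write $\|x\|_A^2=x^TAx$. In round $t$ the player sees $v_t\in\mathbb R^d$, chooses $x_t$, and observes
$$o_t=f_t(x_t)+\eta_t,\qquad f_t(x)=\tfrac12\|x-v_t\|_A^2,\qquad |\eta_t|\le\bar\eta .$$
It knows $d,T,\mu,\bar\eta$, and it pays
$$\mathrm{Cost}=\sum_{t=1}^T f_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2 .$$
The environment is **oblivious**: $A$, $(v_t)$ and $(\eta_t)$ are independent of the player's coins. We put $w_t=v_t-v_{t-1}$, and $\lesssim$ hides absolute constants.

**Performance metric:** Let OPT be the minimum cost in hindsight. An algorithm is $\rho$-competitive on a class of instances if, for some finite $\beta$ and all instances in the class,
$$\mathbb E[\mathrm{Cost}]\le\rho\,\mathbb E[\mathrm{OPT}]+\beta .$$
In the *adversarial* class, $(v_t)$ is arbitrary. In the *martingale* class, it is a square-integrable martingale. By Lemma A.2, the online optimum that knows $A$, which is the benchmark of [1], has expected cost between $\mathbb E[\mathrm{OPT}]$ and $2\mathbb E[\mathrm{OPT}]$. Our results therefore hold for either benchmark. Define
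$$R_{\rm adv}(d,T)=\min\{T^2,\ d^{3/2}T^{1/2},\ d^{5/2}\},\qquad R_{\rm mart}(d,T)=\min\{T,\ d^{2/3}T^{1/3},\ d^{4/3}\}.$$

### 3.1 A Trade-off Between Lag and Noise

Waiting for an estimate of $A$ is expensive.

**Remark 3.1.** *Let $d\ge2$, $T=m$, and let $\mu$ be sufficiently small. An algorithm whose first $m$ actions ignore the feedback has adversarial ratio $\Omega(m^2)$ and martingale ratio $\Omega(m)$.*

To see this, take $x^TAx=\frac14(x^{(1)}\pm x^{(2)}/M)^2+\mu\|x\|^2$ and $v_t=M\theta_te_2$, with $M$ large and $\mu M^2$ negligible. Let $\theta_t=t$, or let all $\theta_t$ equal one random sign. Playing $\pm\theta_te_1$ costs $O(m)$ or $O(1)$, respectively. The algorithm either travels a distance $M/2$ or, averaged over $\pm$, pays $\gtrsim\theta_t^2$ in every round. Scaling $(v_t)$ removes $\beta$.

Acting early has its own difficulty, which we describe informally. Measuring one gradient takes about $d$ rounds. A unit-speed drift in the steep directions of $A$ corrupts this measurement by a vector of norm about $d$, and the error spreads into the flat directions too. Averaging $n$ gradients leaves an error of $d/\sqrt n$.

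Meanwhile, a unit-speed drift in a direction of curvature $\lambda$ creates a gradient of size $\lambda nd$. At $\lambda=n^{-3/2}$ this drift is invisible, yet it costs $\lambda(nd)^2=d^2\sqrt n$ per round. The effect lasts until $n\approx d$, when $A$ can be identified.

## 4 Randomized Probing, Fractional Tracking, and Estimation

Algorithm 1 balances lag against noise by integrating its gradient estimates a fractional number $\alpha$ of times. Order 1 would be gradient descent, and order 2 would be undamped momentum.

**Theorem 4.1.** *Let $d,T\ge1$, $\bar\eta>0$ and $\mu I\preceq A\preceq I$, and let the environment be oblivious. For arbitrary minimizers, Algorithm 1 with $\alpha=3/2$ satisfies*
$$\mathbb E[\mathrm{Cost}]\lesssim R_{\rm adv}(d,T)\,\mathrm{OPT}+d^{10}\bar\eta/\mu .$$
*For square-integrable martingale minimizers, Algorithm 1 with $\alpha=4/3$ satisfies*
$$\mathbb E[\mathrm{Cost}]\lesssim R_{\rm mart}(d,T)\,\mathbb E[\mathrm{OPT}]+d^{10}\bar\eta/\mu .$$

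Under exact feedback any $\bar\eta>0$ may be used, so the additive term can be made arbitrarily small. Below, $\mathrm{clip}_b$ is the projection onto $[-b,b]$, and
$$s_{\min}(p_1,\dots,p_N)=\min_{\|\omega\|=1}\Big\|\sum_i\omega_ip_ip_i^T\Big\|_F .$$

---

**Algorithm 1** Fractional Tracker

**Input:** order $\alpha$, noise cap $\bar\eta$, floor $\mu$, horizon $T$. If $T<d$, play $0$ throughout.

**Initialize:** $X_0=X_1=0$, $\gamma_0^2=64d^7\bar\eta/\mu$, and weights $\kappa_j$ given by $\sum_{j\ge0}\kappa_jz^j=(1-z)^{-\alpha}$.

**For** windows $k=1,2,\dots$ of $4d$ rounds each:

1. Draw a uniform permutation $\pi$ of $\{1,\dots,d\}$. For each slot $i=1,\dots,d$, put $j=\pi(i)$ and use the next four rounds $t,\dots,t+3$ as follows.
   - Play $X_k$ and set $\gamma=\sqrt{2o_t+4\bar\eta}$.
   - Draw a uniform sign $\varsigma$. Play $X_k+\varsigma\gamma e_j$ and then $X_k-\varsigma\gamma e_j$. Set $\hat g_{k,j}=\varsigma\,\mathrm{clip}_{4\gamma}\big((o_{t+1}-o_{t+2})/(2\gamma)\big)$.
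   - Play $X_k+\gamma_0\zeta$ with a fresh $\zeta\sim\mathcal N(0,I)$. Record $(p,o)=(x_{t+3}-v_{t+3},\,o_{t+3})$.
2. Set $X_{k+1}=-\frac1{16}\sum_{l\le k}\kappa_{k-l}\,\hat g_l$.
3. After each *epoch* of $d$ windows, take its first $d(d+1)/2$ records. If their vectors have $s_{\min}\ge\gamma_0^2/(16d^6)$, solve the equations $\frac12p^T\hat Ap=o$ for a symmetric $\hat A$, and in all remaining rounds play
$$x_t=(I+\hat A^{1/2})^{-1}(x_{t-1}+\hat A^{1/2}v_t).\tag{4.1}$$

---

No algorithm improves either exponent.

**Theorem 4.2.** *There is an absolute constant $K$ with the following property. Let $d\ge K$, $0<\mu\le d^{-K}$, $T\ge1$ and $T'=\min\{T,d^2/\log d\}$. Even under exact feedback, every $\rho$-competitive randomized algorithm has $\rho\gtrsim R_{\rm adv}(d,T')$ on the adversarial class, and $\rho\gtrsim R_{\rm mart}(d,T')$ on the martingale class.*

For $T>d^2/\log d$, the two theorems differ by factors of at most $O(\log^{1/2}d)$ and $O(\log^{1/3}d)$. We do not close these gaps.

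**Remark 4.3.** *Suppose the player may also evaluate $f_t$ exactly at one point per round without playing it. Then ratios $O_\epsilon(d^{2+\epsilon})$ and $O_\epsilon(d^{1+\epsilon})$ are attainable on the two classes, for every $\epsilon>0$.*

With Theorem 4.2, this shows that the conflict between measuring and acting described in [1] costs a polynomial factor.

The upper bound rests on the next proposition. Imagine that step 3 is omitted, and complete the last window with $v_t=v_T$ and $\eta_t=0$. Let $I_k$ be the set of rounds in window $k$, and let
$$Q_n=\sum_{k\le n}\Big(\|X_k-X_{k-1}\|^2+\sum_{t\in I_k}\|X_k-v_t\|_A^2\Big).$$

**Proposition 4.4.** *Let $\alpha\in\{4/3,3/2\}$ and $n\le\lceil T/(4d)\rceil$. For arbitrary and martingale minimizers, respectively,*
$$\mathbb E Q_n\lesssim(d^2n^{2-\alpha}+d^2n^{\alpha-1}+n^\alpha)\,\mathrm{OPT}+d^2n^\alpha\bar\eta,$$
$$\mathbb E Q_n\lesssim(d\,n^{1-\alpha/2}+d\,n^{\alpha-1}+n^\alpha)\,\mathbb E[\mathrm{OPT}]+d^2n^\alpha\bar\eta .$$

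In each line the first term is lag and the second is amplified noise. They balance at $\alpha=3/2$ and $\alpha=4/3$.

A player could escape the noise by probing only flat directions. The lower bound excludes this using the next lemma. Identify a subspace $V$ with an orthonormal basis matrix. For $B$ positive definite on $V$, put $B^V=V(V^TBV)^{-1}V^T$.

**Lemma 4.5.** *Let $r=8q$ for an integer $q\ge1$. Let $Z\in\mathbb R^{2r\times r}$ have i.i.d. $\mathcal N(0,1/r)$ entries, and put $H=ZZ^T$. For any fixed subspaces $V_1,\dots,V_n$ of dimension at most $q$,*
$$\mathbb E\Big[\mathbf 1\{\|H\|\le9\}\,\det\Big(I+\frac1n\sum_{i=1}^nH^{V_i}\Big)^{q}\Big]\le e^{O(r^2)} .$$

## References

[1] N. Bhuyan, D. Mukherjee, A. Wierman. Estimate to decide: Matrix completion driven smoothed online quadratic optimization. *NeurIPS MLxOR Workshop*, 2025.

[2] N. Bhuyan, D. Mukherjee, A. Wierman. SCaLE: Switching cost aware learning and exploration. arXiv:2601.09042, 2026.

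[3] N. Bhuyan, D. Mukherjee, A. Wierman. Best of both worlds guarantees for smoothed online quadratic optimization. *ICML*, 2024.

[4] G. Goel, Y. Lin, H. Sun, A. Wierman. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. *NeurIPS*, 2019.

[5] S. Senapati, R. Vaze. Online convex optimization with switching cost and delayed gradients. *Performance Evaluation*, 162, 2023.

[6] H. Shah, P. Chandrasekhar, R. Vaze. Online convex optimization with switching cost with only one single gradient evaluation. arXiv:2507.04133, 2025.

[7] Y. J. Sun, S. Newman, E. Hazan. Optimal rates for bandit nonstochastic control. *NeurIPS*, 2023.

[8] Y. Zhang, Y. Zhou, K. Ji, M. Zavlanos. Boosting one-point derivative-free online optimization via residual feedback. arXiv:2010.07378, 2020.

[9] H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

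[10] B. Van Scoy, G. Bianchin. Temporal variabilities limit convergence rates in gradient-based online optimization. arXiv:2510.12512, 2025.

[11] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

[12] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[13] Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

[14] N. Rajaraman, Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

[15] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## A Proofs of the Upper Bounds

### A.1 Three elementary lemmas

**Lemma A.1.** *(i) $\sum_t\|w_t\|_A^2\le12\,\mathrm{OPT}$.*

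*(ii) Suppose the only nonzero increment is $w_t$, a unit eigenvector of $A$ with eigenvalue $\lambda$. Then $\mathrm{OPT}\gtrsim\min\{\sqrt\lambda,\lambda(T-t+1)\}$.*

*Proof.* (i) For an optimal trajectory $y$, write $w_t=(v_t-y_t)+(y_t-y_{t-1})+(y_{t-1}-v_{t-1})$ and use $A\preceq I$.

(ii) The problem is scalar. Put $k=\min\{T-t+1,\lceil\lambda^{-1/2}\rceil\}$, and $y_u=0$ for $u\le0$. If $y\ge1/3$ throughout $[t-k,t-1]$, or $y\le2/3$ throughout $[t,t+k-1]$, the hitting cost is at least $\lambda k/18$. Otherwise $y$ travels $1/3$ within $2k$ rounds, which costs at least $1/(36k)\gtrsim\sqrt\lambda$. ∎

The next lemma is a standard potential argument in the style of [3, 4].

**Lemma A.2.** *Let $c_t(x)$ and $c_t(y)$ be the round-$t$ costs of two trajectories under a matrix $\hat A\succeq0$. Let $\Phi_t=\|x_t-y_t\|^2_{\hat A^{1/2}}$. Then $\Phi_t-\Phi_{t-1}\le4c_t(x)+4c_t(y)$. If $x_t$ follows (4.1), then*
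$$c_t(x)+\Phi_t-\Phi_{t-1}\le2c_t(y).$$

*Proof.* Put $a=\hat A^{1/2}(x_t-v_t)$ and $a'=x_t-x_{t-1}$. Define $b,b'$ in the same way for $y$. By convexity, $\Phi_t-\Phi_{t-1}\le2\langle a-b,a'-b'\rangle$, which gives the first claim. Under (4.1), $a'=-a$ and $c_t(x)=\|a\|^2$. The bound then equals
$$-2\|a\|^2+2\langle a,b-b'\rangle+2\langle b,b'\rangle\le-\|a\|^2+\|b\|^2+\|b'\|^2.\qquad∎$$

**Lemma A.3.** *Let $p_1,\dots,p_N\in\mathbb R^k$ with $N\le k(k+1)/2$. Suppose each $p_i$, given the others, is an isotropic Gaussian with any mean and with coordinate variance at least $\nu$. Then $s_{\min}\ge\nu\delta^2/(4k^6)$ with probability at least $1-\delta$.*

*Proof.* Fix $i$ and condition on the other vectors. Choose a symmetric $B$ with $\|B\|_F=1$ that is orthogonal to all $p_jp_j^T$ with $j\ne i$. It has an eigenvalue of modulus at least $k^{-1/2}$.

Condition further on the components of $p_i$ along the other eigenvectors. Then $p_i^TBp_i$ is a quadratic in a standard normal variable, with leading coefficient of modulus at least $\nu/\sqrt k$. It can have modulus below $\epsilon$ only within distance $(\epsilon\sqrt k/\nu)^{1/2}$ of one of its two complex roots. This has probability at most $2(\epsilon\sqrt k/\nu)^{1/2}$.

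Take $\epsilon=\nu\delta^2/(4N^2\sqrt k)$. With probability at least $1-\delta$, each $p_ip_i^T$ is at distance at least $\epsilon$ from the span of the others. Then $s_{\min}\ge\epsilon/\sqrt N$, and $N\le k^2$ gives the claim. ∎

### A.2 The gradient estimate

For slot $i$ of window $k$, starting at round $t$, let
$$m_i=\tfrac12(v_{t+1}+v_{t+2}),\qquad\omega_i=\|w_{t+1}\|_A+\|w_{t+2}\|_A .$$
Define
$$\bar v_k=\frac1d\sum_im_i,\qquad\Lambda_k=\sum_{t\in I_k}\|w_t\|_A^2,\qquad\mathcal V_k=\frac1d\sum_{t\in I_k}\|v_t-\bar v_k\|_A^2 .$$
By Cauchy–Schwarz, and by orthogonality of martingale increments,
$$\mathcal V_k\lesssim d\,\Lambda_k\ \text{ always},\qquad\mathbb E\mathcal V_k\lesssim\mathbb E\Lambda_k\ \text{ for martingales}.\tag{A.1}$$

**Lemma A.4.** *We have $\hat g_k=A(X_k-\bar v_k)+\xi_k+\beta_k$, where, given the environment and the earlier windows,*
$$\mathbb E\xi_k=0,\qquad\mathbb E\|\xi_k\|^2\lesssim\Lambda_k+\mathcal V_k+d\bar\eta,\qquad\|\beta_k\|^2\lesssim\Lambda_k/d .$$

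*Proof.* Fix slot $i$ and let $G=A(X_k-m_i)$. Expanding the two quadratics gives
$$\frac{o_{t+1}-o_{t+2}}{2\gamma}=\varsigma G_j+N,\qquad N=\frac{w_{t+2}^TG+\eta_{t+1}-\eta_{t+2}}{2\gamma}.$$
None of $\gamma,G,N$ depends on $\pi$ or $\varsigma$. Since $\gamma^2\ge\|X_k-v_t\|_A^2+2\bar\eta$, we have $\|G\|\le\|X_k-m_i\|_A\le\gamma+\omega_i$.

If $\omega_i\le\gamma$, then $|G_j|\le2\gamma$ and $|N|\le\omega_i+\bar\eta/\gamma\le2\gamma$, so nothing is clipped. The error $\hat g_{k,j}-G_j=\varsigma N$ has mean zero and modulus at most $\omega_i+\sqrt{\bar\eta}$.

If $\omega_i>\gamma$, the error has modulus at most $6\omega_i$. The mean of $\hat g_{k,j}$ over $\varsigma$ is
$$\tfrac12\big[\mathrm{clip}_{4\gamma}(N+G_j)-\mathrm{clip}_{4\gamma}(N-G_j)\big],$$
which lies between $0$ and $G_j$. As $j$ is uniform, $\mathbb E[\hat g_{k,j}e_j]$ is within $\|G\|/d\le2\omega_i/d$ of $G/d$.

Hence $\beta_k=\mathbb E\hat g_k-A(X_k-\bar v_k)$ has norm at most $\frac2d\sum_i\omega_i$, which gives the bias bound. Different slots fill different coordinates, and each $\pi(i)$ is uniform, so
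$$\mathbb E\|\xi_k\|^2\le\mathbb E\|\hat g_k-A(X_k-\bar v_k)\|^2\lesssim\sum_i(\omega_i^2+\bar\eta)+\frac1d\sum_i\|A(m_i-\bar v_k)\|^2 .\qquad∎$$

### A.3 Proof of Proposition 4.4

Let $\mathcal E=\sum_{k\le n}(\|X_k-\bar v_k\|_A^2+\|X_k-X_{k-1}\|^2)$. Then
$$Q_n\lesssim d\,\mathcal E+d\sum_{k\le n}\mathcal V_k.\tag{A.2}$$

**The closed loop.** Work along an eigenvector of $A$ with eigenvalue $\lambda$, and write $u(z)=\sum_{k\ge1}u_kz^k$ for a sequence $u$. Step 2 and Lemma A.4 give
$$D(z)X(z)=z\big(\lambda\bar v(z)-\xi(z)-\beta(z)\big),\qquad D(z)=16(1-z)^\alpha+\lambda z .$$
Put $\delta=|1-z|$. We claim that
$$|D(z)|\gtrsim\delta^\alpha+\lambda\qquad\text{for }|z|<1.\tag{A.3}$$
If $\delta\ge1/4$, then $16\delta^\alpha\ge2\ge2\lambda$, and the claim follows. If $\delta<1/4$, then $|z|>3/4$ and $|\arg z|<\pi/12$, while $|\arg(1-z)^\alpha|\le3\pi/4$. The two summands of $D$ make an angle of at most $5\pi/6$, so the claim holds again.

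Let $\oint$ denote the average over the circle $z=e^{-1/n+i\theta}$, $|\theta|\le\pi$. There $\delta\gtrsim1/n+|\theta|$, so $\oint\delta^{-b}\lesssim n^{b-1}$ for each fixed $b>1$. By Parseval,
$$\sum_{k\le n}u_k^2\le e^2\oint|u(z)|^2\le e^2\sum_ku_k^2 .$$
The loop is causal, so its inputs may be redefined freely after window $n$.

By linearity, $\mathcal E\le3(\mathcal E^v+\mathcal E^\xi+\mathcal E^\beta)$, where each term keeps one input and sets the other two to zero. By (A.3) and $\delta^2\le2\delta^\alpha$, the contributions of our eigenvector satisfy
$$\mathcal E^v\lesssim\oint\frac{\lambda\delta^{2\alpha}+\lambda^2\delta^2}{(\delta^\alpha+\lambda)^2}|\bar v|^2\lesssim\oint\min\{\lambda,\delta^\alpha\}\,|\bar v|^2,\tag{A.4}$$
$$\mathcal E^u\lesssim\oint\frac{\lambda+\delta^2}{(\delta^\alpha+\lambda)^2}|u|^2\lesssim\oint\delta^{-\alpha}|u|^2\qquad(u=\xi,\beta).$$

**Noise and bias.** The $\xi_k$ are martingale differences, so $\mathbb E|\xi(z)|^2\le\sum_k\mathbb E\xi_k^2$ at every point of the circle. Summing over eigenvectors,
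$$\mathbb E\mathcal E^\xi\lesssim n^{\alpha-1}\sum_{k\le n}\mathbb E(\Lambda_k+\mathcal V_k+d\bar\eta),\qquad\mathcal E^\beta\lesssim\frac{n^\alpha}d\sum_{k\le n}\Lambda_k.\tag{A.5}$$

**Lag for arbitrary minimizers.** Let $y$ be optimal and constant after round $T$. Form $\bar y_k$ from $y$ as $\bar v_k$ was formed from $v$, with $\bar y_0=0$. Convexity and Cauchy–Schwarz give
$$\sum_{k\le n}\|\bar v_k-\bar y_k\|_A^2\lesssim\mathrm{OPT},\qquad\sum_{k\le n}\|\bar y_k-\bar y_{k-1}\|^2\lesssim d\,\mathrm{OPT}.$$
Set $\bar v_k=\bar y_k=\bar y_n$ for $k>n$. Up to a constant, the last integrand in (A.4) is at most $\lambda|\bar v-\bar y|^2+n^{2-\alpha}|(1-z)\bar y|^2$. Thus $\mathcal E^v\lesssim d\,n^{2-\alpha}\,\mathrm{OPT}$.

**Lag for martingales.** Both $\mathcal E^v$ and OPT are quadratic forms in $(w_t)$ that split over an eigenbasis of $A$. Increments at different times are uncorrelated. It therefore suffices to compare the two forms on a single unit jump, at a time $t$, along an eigenvector.

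For such a jump, $\bar v_k$ is nondecreasing with values in $[0,1]$, so $|\bar v(z)|\le1/\delta$. Then (A.4) gives
$$\mathcal E^v\lesssim\sqrt\lambda\oint\delta^{\alpha/2-2}\lesssim\sqrt\lambda\,n^{1-\alpha/2}.$$
Truncating $\bar v$ after window $n$ in (A.4) also gives $\mathcal E^v\lesssim\lambda\sum_{k\le n}\bar v_k^2\le\lambda(T-t+1)$. By Lemma A.1(ii), $\mathbb E\mathcal E^v\lesssim n^{1-\alpha/2}\,\mathbb E[\mathrm{OPT}]$.

Substitute the lag bounds and (A.5) into (A.2). Then apply (A.1) and Lemma A.1(i). ∎

### A.4 Proof of Theorem 4.1

If $T<d$, the cost is $\frac12\sum_t\|v_t\|_A^2\le T^2\sum_t\|w_t\|_A^2$. For martingales its mean is at most $T\sum_t\mathbb E\|w_t\|_A^2$. Lemma A.1(i) settles this case.

Let $T\ge d$, and let $\mathcal B$ be the claimed bound. Each probe has $\gamma^2\le\|X_k-v_t\|_A^2+6\bar\eta$. So, up to a constant, the first $n$ windows cost at most
$$Q_n+nd\bar\eta+\gamma_0^2\sum\|\zeta\|^2 ,$$
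where the sum is over the draws in those windows.

The first $j$ epochs contain $n_j=\min\{jd,\lceil T/(4d)\rceil\}\le jn_1$ windows. Since $n_1\lesssim\min\{d,T/d\}$, Proposition 4.4 gives $\mathbb EQ_{n_j}\lesssim j^2\mathcal B$.

Condition on the environment and on all permutations and signs. This fixes every $X_k$ and $Q_n$, because the records are not used in step 2. By Lemma A.3, the epochs now pass step 3 independently, each with probability at least $1/2$. So epoch $j$ is reached with probability at most $2^{1-j}$, independently of its own draws $\zeta$. The expected cost before the switch to (4.1) is therefore
$$\lesssim\sum_{j\ge1}2^{-j}\big(j^2\mathcal B+d^2\bar\eta+d^3\gamma_0^2\big)\lesssim\mathcal B .$$

The linear system in step 3 is square, so a successful test gives
$$\|\hat A-A\|_F\le2\bar\eta d\cdot16d^6/\gamma_0^2=\mu/2 .$$
Costs under $A$ and $\hat A$ then agree within a factor of 2. Sum Lemma A.2 over all rounds, with $y$ optimal for $A$ and $\Phi_0=0$. The cost after the switch is at most a constant times the sum of OPT and the cost before it. ∎

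### A.5 Proof of Remark 4.3

Since $v_t$ is known, a free evaluation returns $u^TAu$ for any chosen $u$. Play $X_k$ throughout window $k$, and redefine $\bar v_k$ as the first minimizer of that window. Use $2d$ evaluations to compute $A(X_k-\bar v_k)$ exactly. The other $2d$ evaluations per window determine $A$ within $d$ windows, after which we use (4.1).

For any $\alpha\in(1,2)$, choose $\delta_0\in(0,1/4]$ with $\alpha\pi/2+\arcsin\delta_0<\pi$. Replace 16 by $2\delta_0^{-\alpha}$ in step 2. Then (A.3) holds with a constant depending on $\alpha$. Section A.3 applies with $\xi=\beta=0$ and $n\le d$, and gives ratios $O_\alpha(d^{4-\alpha})$ and $O_\alpha(d^{2-\alpha/2})$. ∎

## B Proofs of the Lower Bounds

We use two standard facts.

- A ball of radius $\epsilon$ in $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}\epsilon^r$.
- A Gaussian vector, conditioned on adaptively chosen linear measurements, has the same conditional law as if those measurements had been fixed in advance.

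### B.1 Proof of Lemma 4.5

Since $x^TH^Vx=\max_{u\in V}(2x^Tu-u^THu)$, enlarging $V$ increases $H^V$. So assume each $V_i$ has dimension $q$. Almost surely $H$ is positive definite on every $V_i$. Put $\mathcal I=\frac1n\sum_iH^{V_i}$. Then $\det(I+\mathcal I)=\sum_{k\ge0}E_k$, where $E_k$ is the sum of the principal $k\times k$ minors of $\mathcal I$.

**Sampling the minors.** Let $\nu_B^V$ be the law of the direction of $\mathcal N(0,B^V)$. Relative to the uniform law on the unit sphere of $V$, it has density
$$\det(V^TBV)^{1/2}\,(u^TBu)^{-q/2}.$$
Given $Z$, for $j=1,\dots,k$ independently draw a uniform index $i_j$ and then $u_j\sim\nu_H^{V_{i_j}}$. The vectors $\sqrt q\,u_j/\|u_j\|_H$ are i.i.d. with second moment $\mathcal I$. By Cauchy–Binet, their Gram determinant has mean $k!E_k$.

Let $P_j$ project onto the span of $u_1,\dots,u_{j-1}$, and put
$$B_j=P_jHP_j+(I-P_j),\qquad\varrho_j=\frac{u_j^TB_ju_j}{u_j^THu_j}.$$
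The Gram determinant equals $q^k\prod_j\|(I-P_j)u_j\|^2/\|u_j\|_H^2$, which is at most $q^k\prod_j\varrho_j$. By Jensen's inequality,
$$(k!E_k/q^k)^q\le\mathbb E\Big[\prod_j\varrho_j^q\,\Big|\,Z\Big].$$

**Changing the measure.** The triangle inequality and Cauchy–Schwarz give $H\preceq(1+\|H\|)B_j$. Let $\tilde{\mathbb E}$ refer to the experiment that draws $u_j$ from $\nu_{B_j}^{V_{i_j}}$ instead. When $\|H\|\le9$, the likelihood ratio of step $j$ is at most $(10\varrho_j)^{q/2}$. Hence
$$\mathbb E\big[\mathbf 1\{\|H\|\le9\}(k!E_k/q^k)^q\big]\le10^{kq/2}\,\tilde{\mathbb E}\prod_j\varrho_j^{3q/2}.\tag{B.1}$$

In the new experiment, the rule for drawing $u_j$ sees $Z$ only through $Z^Tu_1,\dots,Z^Tu_{j-1}$. Given these vectors and $u_1,\dots,u_j$, the part $(I-P_j)Z$ is still a fresh Gaussian. Thus $\varrho_j$ has the conditional law of $\|m+\vartheta g\|^{-2}$, where $g\sim\mathcal N(0,I_r/r)$, $\vartheta\ge0$ and $\|m\|^2+\vartheta^2=1$.

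**A small-ball bound.** On the ball of radius $1/4$ about the origin, $m+\vartheta g$ has density at most $2^r(r/2\pi)^{r/2}$. This is immediate for $\vartheta\ge1/2$. For $\vartheta<1/2$, the ball is at distance at least $1/2$ from $m$, and $\vartheta^{-1}e^{-1/(8\vartheta^2)}\le2$.

It follows that $\mathbb P(\|m+\vartheta g\|\le\epsilon)\le(4\epsilon)^r$ for all $\epsilon>0$. Since $3q\le r/2$, the conditional mean of $\varrho_j^{3q/2}$ is at most $2\cdot4^{3q}$.

By (B.1), the $L^q$ norm of $\mathbf 1\{\|H\|\le9\}E_k$ is at most $(Cq)^k/k!$ for an absolute constant $C$. Minkowski's inequality bounds the $L^q$ norm of the sum over $k$ by $e^{Cq}$. ∎

### B.2 The hard instance

Throughout, $d$ is large and $o(1)$ refers to $d\to\infty$. Let $\alpha=3/2$ for the adversarial class and $\alpha=4/3$ for the martingale class. Set
$$r=8\lfloor d/40\rfloor,\qquad\ell=\min\{T,\lfloor r/16\rfloor\},\qquad n=\min\{\lfloor T/\ell\rfloor,\lfloor r/\log d\rfloor\},$$
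$$\tau=n\ell,\qquad\lambda=n^{-\alpha},\qquad S=n^{2\alpha-1}.$$
Note that $\lambda^2Sn=1$. It suffices to prove $\rho\gtrsim\ell^2n^{1/2}$ and $\rho\gtrsim\ell n^{1/3}$, respectively.

**Hidden targets.** Draw $Z$ and $H$ as in Lemma 4.5. Put $H_\lambda=H+\lambda I$, and let $\Pi$ project onto the $r$-dimensional kernel of $H$. Draw $s\sim\mathcal N(0,\frac Sr\Pi)$. Define *nodes* $Y_0=0$ and
$$Y_i=H_\lambda^{-1}Zh_i+\varphi_is,\qquad\text{so that}\qquad H_\lambda Y_i=Zh_i+\lambda\varphi_is\qquad(1\le i\le n).$$
Here $h$ is independent of $(Z,s)$. For $t=(i-1)\ell+j$ with $1\le j\le\ell$, the target is $y_t=U\theta_t$, specified as follows.

- *Adversarial class.* The $h_i$ are i.i.d. $\mathcal N(0,I_r/r)$, and $\varphi_i=i/n$. Take $U=[Y_1,\dots,Y_n]$ and $\theta_t=(1-j/\ell)e_{i-1}+(j/\ell)e_i$, with $e_0=0$.
- *Martingale class.* The sequence $h_i$ is a random walk with $\mathcal N(0,4I_r/r)$ steps, and $\varphi_i=1$. With independent uniform signs $\varsigma_i$, take $Ue_i=\varsigma_i(Y_i-Y_{i-1})$ and $\theta_t=\sum_{k\le i}\varsigma_ke_k$. Then $y_t=Y_i$.

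In the second case the increments of $Y$ are independent and symmetric given $Z$, so $(Z,U)$ is independent of the signs.

In both cases $\Pi y_t=\psi_ts$, with $\psi_t=t/\tau$ or $\psi_t=1$. We may also write $h_i=g_i+g_i'$, where the $g_i$ are i.i.d. $\mathcal N(0,I_r/r)$ and independent of $g'$. For the random walk this uses the matrix inequality $(4\min\{i,k\})_{i,k}\succeq I$.

**Matrix and minimizers.** Let $J\le M\le d^K$ be sufficiently large fixed powers of $d$, chosen in that order. Write $x=(a,b,c)\in\mathbb R^{2r}\times\mathbb R^n\times\mathbb R^{d'}$, where $d'=d-2r-n\ge2r$.

Independently, let $W$ be a standard Gaussian in the space of symmetric $d'\times d'$ matrices with the Frobenius inner product. Let $p_t$ be a standard Gaussian random walk in $\mathbb R^{d'}$. Define
$$x^TAx=\tfrac1{40}\|a+Ub/M\|^2_{H_\lambda}+J^{-6}c^T(I+W/d^2)c+d^{-K}\|x\|^2,$$
$$v_t=(0,M\theta_t,Jp_t)\quad(t\le\tau),\qquad v_t=v_\tau\quad(t>\tau).$$
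The second block is too expensive to follow, so it acts as a moving target $y_t$ for the first block. The third block will blur the feedback.

Let $\mathcal G$ be the event that the singular values of $Z$ lie in $[1/3,3]$, that $\|U\|\le d^2$, and that $\|W\|\le d^2$. The singular values lie in $[\sqrt2-1-u,\sqrt2+1+u]$ with probability at least $1-2e^{-ru^2/2}$ [15]. Markov's inequality for the Frobenius norms of $U$ and $W$ then gives $\mathbb P(\mathcal G)=1-o(1)$.

On $\mathcal G$ we have $\mu I\preceq A\preceq I$. The sequence $v$ is independent of $(Z,U,W)$, and it is a martingale in the martingale case. So each outcome of $(Z,U,W)$ in $\mathcal G$ gives a valid instance.

### B.3 The benchmark is cheap

For the adversarial class, play $(y_t,0,0)$ until round $\tau$. The first term of the hitting cost vanishes. Since $\|H_\lambda^{-1}Z\|\le3$ on $\mathcal G$, the switching cost on $\mathcal G$ has mean $\lesssim(n+S/n)/\ell\lesssim n/\ell$.

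For the martingale class, play $(y_t-(1-t/k)_+s,\,0,\,0)$ with $k=\lceil\lambda^{-1/2}\rceil\le\tau$. The same two costs have mean $\lesssim n+S/k+\lambda Sk\lesssim n$.

After round $\tau$, use (4.1) with $\hat A=A$. By Lemma A.2 with the constant comparator $v_\tau$, this costs at most $\|x_\tau-v_\tau\|^2_{A^{1/2}}$. The first two blocks of $x_\tau-v_\tau$ form an eigenvector of $A$ with eigenvalue $d^{-K}$, and $A\preceq3J^{-6}I$ on the third block.

This tail and all remaining hitting costs therefore have mean at most $d^{O(1)}(J^{-1}+M^2d^{-K/2})\le1/d$. Hence, for the two classes respectively,
$$\mathbb E[\mathbf 1_{\mathcal G}\mathrm{OPT}]\lesssim n/\ell\qquad\text{and}\qquad\mathbb E[\mathbf 1_{\mathcal G}\mathrm{OPT}]\lesssim n.\tag{B.2}$$

### B.4 Proof of Theorem 4.2

We show that every algorithm pays $\gtrsim\lambda S\tau$ with probability $1-o(1)$. Leaving the ball of radius $d^3$ by round $\tau$ costs at least $d^6/(2\tau)\ge\lambda S\tau$. So we may assume $\|x_t\|\le d^3$ for all $t\le\tau$.

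**Step 1: exact feedback can be simulated from noisy feedback.** After subtracting quantities known to the player, the observation is
$$F_t+\frac{\langle W,\tilde p_t\tilde p_t^T\rangle}{2J^4d^2},\qquad F_t=\tfrac1{80}\|a_t-y_t+Ub_t/M\|^2_{H_\lambda},\qquad\tilde p_t=p_t-c_t/J .$$
Each $p_t$, given the others, is an isotropic Gaussian with variance at least $1/2$. By Lemma A.3, with probability $1-o(1)$ we have $s_{\min}(p_1,\dots,p_\tau)\ge d^{-9}$, and also $\max_t\|p_t\|\le d^2$. Condition on such a sequence $v$ and on the player's coins.

For large $J$, we have $s_{\min}(\tilde p_1,\dots,\tilde p_\tau)\ge d^{-9}/2$ for every allowed choice of the $c_t$. So for any fixed actions, the covariance matrix $\Gamma$ of the $W$-terms satisfies $\Gamma\succeq2\sigma^2I$. Here $\sigma=d^{-O(1)}$ does not depend on $M$.

Given $(Z,h,s)$, the observation sequence has density at $o$ equal to the $\mathcal N(F,\Gamma)$ density at $o$, where $F$ and $\Gamma$ are evaluated at the actions that $o$ induces.

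Suppose instead that the player receives $F_t+\sigma\zeta_t+\zeta_t'$. The $\zeta_t$ are i.i.d. standard normals. Each $\zeta_t'$ is drawn from its conditional law, given $\zeta'_{<t}$, under $\mathcal N(0,\Gamma-\sigma^2I)$; this uses only the actions up to round $t$. For fixed $o$ the actions are fixed, so integrating out $\zeta'$ is an ordinary Gaussian convolution and gives the same density. The player can generate both $\zeta$ and $\zeta'$ itself.

**Step 2: rounding.** In this game, changing each $F_t$ by at most $\sigma/d^3$ changes the law of the actions by at most $\tau/d^3\le1/d$ in total variation.

Fix a sufficiently fine grid of $d^{O(1)}$ points in $[-d^7,d^7]$. Let $\chi$ be the list of the numbers $Y_i^TH_\lambda Y_k$ with $|i-k|\le1$, each rounded to the grid. Define $\hat F_t$ by rounding
$$\tfrac1{80}\big(\|a_t\|_{H_\lambda}^2-2a_t^TH_\lambda y_t+\|y_t\|_{H_\lambda}^2\big)$$
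to the grid, with the last term computed from $\chi$. For large $M$, we have $|\hat F_t-F_t|\le\sigma/d^3$ whenever $Z$ and $U$ satisfy the bounds in $\mathcal G$.

We may therefore assume that the player sees only the values $\hat F_t$, and condition on its additional coins. It is now deterministic, and $(Z,g,g',s)$ still has its original law. There are at most $d^{O(\tau)}\le e^{O(r^2)}$ possible transcripts, and at most $d^{O(n)}\le e^{O(r)}$ possible values of $\chi$.

**Step 3: the probes cannot concentrate on the kernel.** Node $Y_i$ enters $y_t$ in at most $2\ell\le r/8$ rounds. Let $V_i$ be the span of the vectors $a_t$ played in those rounds, and put $\mathcal I=\frac1n\sum_iH^{V_i}$.

The transcript determines the $V_i$. Apply Lemma 4.5 and Markov's inequality to each possible transcript, and take a union bound. For a large absolute constant $C_1$, with probability $1-o(1)$,
$$\det(I+\mathcal I)\le e^{C_1r}.\tag{B.3}$$

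**Step 4: the vector $s$ stays hidden.** Fix a possible value $\chi_0$, and run the game with $\chi_0$ in place of $\chi$. Condition on $Z$ and $g'$. Each action is then a function of the earlier *readings*
$$a_t^T(Zg_i+\lambda\varphi_is),\qquad Y_i\text{ a node entering }y_t .$$
These are adaptively chosen linear measurements of the Gaussian vector $(g,s)$. Together, the readings of node $i$ reveal $\lambda\varphi_iV_i^Ts$ plus noise of covariance $V_i^THV_i/r$, independently across nodes. Given all readings, $s$ is therefore Gaussian on $\ker H$, with precision
$$\frac rS\Pi+r\lambda^2\sum_i\varphi_i^2\,\Pi H^{V_i}\Pi\ \preceq\ \frac rS\,\Pi(I+\mathcal I)\Pi .$$
Here we used $\lambda^2Sn=1$. The posterior density of $s$ is thus at most $(r/2\pi S)^{r/2}\det(I+\mathcal I)^{1/2}$.

Both $\mathcal I$ and $a_t$ are determined by the conditioning and the readings. So for each $t\le\tau$,
$$\mathbb P\Big(\text{(B.3) holds and }\|\Pi a_t/\psi_t-s\|\le\epsilon\sqrt S\Big)\le(\sqrt e\,\epsilon)^r\,e^{C_1r/2}.$$
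The actual game coincides with the run for $\chi_0=\chi$. Take a union bound over $t$ and $\chi_0$, with $\epsilon$ a small absolute constant. With probability $1-o(1)$,
$$\|\Pi(a_t-y_t)\|\ge\epsilon\psi_t\sqrt S\qquad\text{for all }t\le\tau.$$
By Steps 1 and 2, this also holds with probability $1-o(1)$ in the original game.

**Step 5: conclusion.** On the intersection of this event with $\mathcal G$, every round $t\in[\tau/2,\tau]$ has
$$f_t(x_t)\ge\frac\lambda{80}\Big(\frac{\epsilon\sqrt S}2-\frac{d^5}M\Big)^2\gtrsim\lambda S .$$
Thus every algorithm has $\mathbb E[\mathbf 1_{\mathcal G}\mathrm{Cost}]\gtrsim\lambda S\tau=n^\alpha\ell$.

Under exact feedback, we can run a $\rho$-competitive algorithm on $Lv$ and divide its actions by $L$. This replaces its additive constant $\beta$ by $\beta/L^2$. Letting $L\to\infty$ gives
$$\rho\,\mathbb E[\mathbf 1_{\mathcal G}\mathrm{OPT}]\gtrsim n^\alpha\ell .$$
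By (B.2), $\rho\gtrsim\ell^2n^{1/2}$ on the adversarial class and $\rho\gtrsim\ell n^{1/3}$ on the martingale class. ∎
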